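\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac{1}{|\Omega|}\int_\Omega}

\begin{document}

\title[Sampling complexity of clamped elliptic equations]{The sampling complexity of clamped fourth-order elliptic equations in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many samples of the source term a randomized algorithm needs to evaluate the solution of a clamped fourth-order elliptic equation in dimension $d$, with root mean square error $\eps$ over the domain. The operator is homogeneous with constant coefficients, and its symbol lies between $|\xi|^4$ and $\kappa|\xi|^4$. The domain is a convex subset of the unit cube containing a ball of radius $1/d$. Let $k$ be the number of Chebyshev iterations for condition number $\kappa$ and accuracy $\eps$. For large $d$, $1+d^{-1/4}\le\kappa\le d^2$, $e^{-\sqrt d}\le\eps\le d^{-C}$ and $k\le\sqrt d$, we prove that the worst case over these operators is $d^{\Theta(k)}$ samples per evaluation point. Hence no bound polynomial in $d$ and $1/\eps$ holds for any fixed $\kappa>1$, although one holds for the biharmonic operator itself. For $\kappa=d^2$ and $\eps=d^{-C}$, at least $2^{cd}$ samples are needed. The lower bounds are unconditional, allow adaptive sampling, and hold for data with any fixed number of bounded derivatives and for every even order at least four.
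\end{abstract}

\maketitle

\section{Introduction}

Mesh-based methods for partial differential equations (PDEs) have a cost that grows exponentially with the dimension $d$. Monte Carlo methods avoid this curse of dimensionality for second-order elliptic equations. The Green function is positive, so the solution at a point is an average of the data, and $O(\eps^{-2})$ samples give accuracy $\eps$. Higher-order equations, such as those for clamped plates, have no maximum principle, and this argument does not apply to them.

Neural network methods, among them physics-informed networks \cite{RPK} and the mixed residual method (MIM) \cite{MIM}, can be formulated for any order. Their theory follows three main approaches. The first turns a probabilistic representation into a network of size polynomial in $d$ and $1/\eps$, as in \cite{GH,BCLPZ} for the Poisson equation. The second emulates an iterative solver \cite{MLR,CLL}. It needs no probabilistic representation, but each of about $\log(1/\eps)$ iterations costs a power of $d$, which leads to bounds such as $d^{C\log(1/\eps)}$. The third assumes that the solution has a controlled Barron norm. Such regularity is a delicate matter in the presence of a boundary; see \cite{Woj}.

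Bai, Gai and Lu \cite{BGL} follow the third approach for the biharmonic equation with clamped boundary conditions. They obtain rates for MIM that do not deteriorate with $d$, and they expect their methodology to extend to other higher-order elliptic equations. This raises the question of whether such equations can be solved at polynomial cost when assumptions are placed on the data only.

We answer this question for the number of samples of the source term, for homogeneous operators with constant coefficients on convex subsets of the unit cube with inradius at least $1/d$. The answer is negative, even for operators whose symbol is within one percent of that of $\Delta^2$. For order four we determine the worst-case complexity up to a constant factor in the exponent, in the parameter range of Corollary \ref{cor}. It equals $d^{\Theta(k)}$, where $k$ is the number of steps of the Chebyshev iteration. Thus no algorithm can avoid the loss of a power of $d$ per iteration. We also find how close to $\Delta^2$ a class of operators must be for polynomial cost, and we show that a polynomial ellipticity ratio forces exponential cost.

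The closest earlier work on this kind of complexity is by Heinrich \cite{Hei}. He determined, up to logarithms, the randomized convergence rate for elliptic problems of any order on smooth domains, including evaluation at a point. There the dimension is fixed and the constants depend on it. The recent lower bound in \cite{WAH} is exponential in $d$, but concerns particular solvers for a discretized Poisson equation. We know of no earlier superpolynomial lower bound for all algorithms in the setting considered here.

Several of our tools are borrowed. The reduction to a Gaussian average case is standard \cite{TWW}. Proving inapproximability by a signed measure that annihilates polynomials of low degree goes back to the dual polynomial method \cite{She}, and a related argument appears in depth separation \cite{Dan}. Random tensors of small norm are used as in \cite{Var}. The upper bound combines the preconditioned iteration of \cite{CLL}, the Hardy--Rellich inequality \cite{Owen}, a translation argument in the spirit of \cite{Sav}, and Monte Carlo evaluation of an operator series \cite{FL}. The main new ingredient is the symbol constructed in Lemma \ref{lem_symbol}.

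Section \ref{se2} describes the problem and states the results. Section \ref{se3} proves the lower bound and Section \ref{se4} proves the upper bound. One regularity estimate is deferred to Appendix \ref{app}.

\section{Set-up and Main results}\label{se2}

\subsection{Set-up of PDEs}
Throughout, $d\ge4$, and $\Omega\subset(0,1)^d$ is an open convex set containing a ball of radius $1/d$. The cube and its inscribed ball are examples. We write $\delta(x)=\operatorname{dist}(x,\R^d\setminus\Omega)$. Functions on $\Omega$ are extended by zero, and we normalize
\[
\langle v,w\rangle=\frac1{|\Omega|}\int_{\R^d}vw\,dx,\qquad \|v\|^2=\langle v,\bar v\rangle .
\]

For $\kappa\ge1$, let $\A_m(\kappa)$ be the set of real homogeneous polynomials $a$ of degree $2m$ on $\R^d$ such that
\[
|\xi|^{2m}\le a(\xi)\le\kappa|\xi|^{2m},\qquad \xi\in\R^d.
\]
With $D=-i\nabla$, we consider the clamped problem
\begin{equation}\label{pde}
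a(D)u=f\ \text{ in }\Omega,\qquad u\in H_0^m(\Omega).
\end{equation}
For $m=2$ the boundary conditions are $u=\partial_{\boldsymbol n}u=0$, and $\kappa=1$ gives the biharmonic equation. By Plancherel's theorem, the form $\mathfrak a(v,w)=\langle a(D)v,w\rangle$ satisfies $\mathfrak a(v,v)\ge\|\nabla^mv\|^2$. Poincar\'e's inequality holds in $\Omega$ with constant $1$. Hence \eqref{pde} has a unique solution $u=Sf$, the operator $S$ is real and symmetric, and
\begin{equation}\label{energy}
\|Sf\|\le\|\nabla Sf\|\le\|\nabla^mSf\|\le\|f\|.
\end{equation}
By polarization, every partial derivative of $a$ is bounded on the unit sphere by $C\kappa$, where $C$ depends only on $m$.

\subsection{Sampling algorithms and neural networks}
Fix an integer $r\ge0$. Let $\mathcal F_r$ be the set of real $f\in C^\infty(\Omega)$ with $|\partial_e^{\,l}f|\le1$ for all unit vectors $e$ and all $0\le l\le r$.

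\begin{definition}\label{def}
An algorithm with $N$ samples receives a point $x\in\Omega$ and a random seed. It chooses at most $N$ points of $\Omega$, each depending on $x$, the seed and the previous answers. At each of them it is told the value and all derivatives of $f$. It then returns a number $U_f(x)$. All these maps are measurable and may depend on $a$, $\Omega$ and $\eps$. We denote by $N(a,\Omega,\eps)$ the least $N$ for which some algorithm satisfies
\[
\sup_{f\in\mathcal F_r}\E\|U_f-Sf\|^2\le\eps^2 .
\]
\end{definition}

This measure of cost is generous. Arithmetic is free, new samples may be taken for each $x$, and the error is averaged over $x$. It covers a network that contains $N$ copies of a subnetwork for $f$ and whose other weights, possibly random, do not depend on $f$. The random networks behind \cite{GH,BCLPZ} have this form. It also covers MIM with $N$ collocation points and any optimizer.

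For $m=1$, the Green function is nonnegative and $S1\le x_1(1-x_1)/2$. Sampling from it gives $N(a,\Omega,\eps)\le\lceil\eps^{-2}\rceil$ for every $d$ and $\kappa$. From now on $m\ge2$.

\subsection{Main results}
Define
\begin{equation}\label{k}
\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad k=k(\kappa,\eps)=\frac{\log(1/\eps)}{\log(1/\rho(\kappa))},
\end{equation}
with $k=0$ if $\kappa=1$. Up to rounding and constants, $k$ is the number of Chebyshev iterations for condition number $\kappa$ and accuracy $\eps$. We will use the identity
\begin{equation}\label{arsinh}
\log\frac1{\rho(1+z)}=2\operatorname{arsinh}(z^{-1/2}),\qquad z>0.
\end{equation}
It shows that $k\ge\frac12\sqrt{\kappa-1}\log(1/\eps)$, and that $k\asymp\sqrt\kappa\log(1/\eps)$ for $\kappa\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $r$ and may change from line to line.

\begin{theorem}\label{thm1}
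Let $m\ge2$ and $r\ge0$. There are $c,C>0$ with the following property. For $d\ge C$ and $1+d^{-1/4}\le\kappa\le d^2$, there is a symbol $a\in\A_m(\kappa)$ such that
\[
N(a,\Omega,\eps)\ge\big(2d/\bar k\big)^{c\bar k},\qquad \bar k=\min\{k,d\},
\]
for every domain $\Omega$ as above and every $\eps\in[e^{-\sqrt d},d^{-C}]$.
\end{theorem}

For order four there is a corresponding upper bound. It uses only values of $f$ and the bound $|f|\le1$.

\begin{theorem}\label{thm2}
There is an absolute constant $C$ such that, for $1\le\kappa\le d^2$, $a\in\A_2(\kappa)$ and $\eps\in[e^{-\sqrt d},1/d]$,
\[
N(a,\Omega,\eps)\le\eps^{-C}d^{\,Ck}.
\]
If $\kappa=1$, then $N(a,\Omega,\eps)\le\eps^{-C}$ for all $\eps\le1/4$.
\end{theorem}

Write $N^*(\kappa,\Omega,\eps)=\sup_{a\in\A_2(\kappa)}N(a,\Omega,\eps)$.

\begin{corollary}\label{cor}
Fix $r\ge0$. There are $c,C>0$ such that the following hold.
\begin{enumerate}
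\item[(i)] If $d\ge C$, $1+d^{-1/4}\le\kappa\le d^2$, $e^{-\sqrt d}\le\eps\le d^{-C}$ and $k\le\sqrt d$, then
\[
d^{\,ck}\le N^*(\kappa,\Omega,\eps)\le d^{\,Ck}.
\]
\item[(ii)] For all large $d$, $N^*(d^2,\Omega,d^{-C})\ge2^{cd}$.
\item[(iii)] Let $\kappa_d\ge1$ and domains $\Omega_d$ be given. There is a number $p$ such that $N^*(\kappa_d,\Omega_d,\eps)\le(d/\eps)^p$ for all large $d$ and all $\eps\in[e^{-\sqrt d},1]$ if and only if $\kappa_d-1=O(d^{-q})$ for some $q>0$.
\end{enumerate}
\end{corollary}

For example, $\kappa=1.01$ and $\eps=d^{-C}$ already require $d^{\,c\log d}$ samples. These results do not conflict with the error bound in \cite{BGL}, which concerns $\Delta^2$ and involves a Barron norm of the solution. They count samples only. Theorem \ref{thm2} does not bound arithmetic cost, and Theorem \ref{thm1} does not bound the size of a network whose weights depend on $f$ in an unrestricted way.

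\section{Lower bound estimation}\label{se3}

We first show that the boundary has little effect on oscillating data. This reduces the problem to a property of the function $1/a$. We then construct a symbol with that property.

\subsection{Localization}
Shrink $\Omega$ by the factor $1-1/(2d)$ about the center of its ball of radius $1/d$. By convexity, the image lies in $\{\delta\ge1/(2d^2)\}$. Hence
\begin{equation}\label{half}
\big|\{\delta\ge1/(2d^2)\}\big|\ge|\Omega|/2.
\end{equation}
Convolve the indicator of $\{\delta>1/(8d^2)\}$ with a product of one-dimensional mollifiers of radius $1/(16d^3)$. This gives $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, with $\chi=1$ on $\{\delta\ge1/(4d^2)\}$, and with $|\partial^\mu\chi|\le Cd^{3|\mu|}$ for $|\mu|\le4m$.

\begin{lemma}\label{lem_local}
Let $a\in\A_m(d^2)$ and $|\zeta|\ge\lambda\ge1$. Then
\[
\big\|S(\chi e^{i\zeta\cdot x})-a(\zeta)^{-1}\chi e^{i\zeta\cdot x}\big\|\le d^{\,C}\lambda^{-2m-1}.
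\]
\end{lemma}

\begin{proof}
Set
\[
U=e^{i\zeta\cdot x}\sum_{|\mu|\le2m}\frac{\partial^\mu(1/a)(\zeta)}{\mu!}\,D^\mu\chi\ \in C_c^\infty(\Omega).
\]
Then
\[
a(D)U=e^{i\zeta\cdot x}\sum_{|\mu|,|\nu|\le2m}\frac{\partial^\mu(1/a)(\zeta)\,\partial^\nu a(\zeta)}{\mu!\,\nu!}\,D^{\mu+\nu}\chi .
\]
By Leibniz's rule for $a\cdot(1/a)=1$, the terms with $|\mu+\nu|\le2m$ sum to $\chi e^{i\zeta\cdot x}$. Denote the sum of the other terms by $F$. Then $S(\chi e^{i\zeta\cdot x})=U-SF$.

Both $F$ and $U-a(\zeta)^{-1}\chi e^{i\zeta\cdot x}$ have at most $d^{\,C}$ terms. Their coefficients are homogeneous in $\zeta$ of degree at most $-2m-1$, and are bounded by $d^{\,C}$ on the unit sphere. The claim follows from the bounds on $\chi$ and \eqref{energy}.
\end{proof}

\subsection{From the symbol to the number of samples}

\begin{lemma}\label{lem_sampling}
There is a constant $C_1$ with the following property. Let $a\in\A_m(d^2)$. Let $(\xi,W)$ be a random element of $\R^d\times[-1,1]$ with $|\xi|\ge1$ and $\E|\xi|\le2$. Suppose that, for some $A,\gamma>0$,
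\[
\E\big[W/a(\xi)\big]\ge A,\qquad \sup_{x\in\R^d}\big|\E\big[We^{i\xi\cdot x}\big]\big|\le\gamma .
\]
Then $N(a,\Omega,\eps)\ge\gamma^{-2}$ whenever $\eps\le(A/d)^{C_1}$.
\end{lemma}

\begin{proof}
Note that $A\le1$. Put $\lambda=(d/A)^{C_2}$ and $h=\lambda^{-2m-1}$, with $C_2$ large.

\emph{Step 1: a finite family of data.} Let $I$ be the set of $p\in h\mathbb Z^d$ such that the cube $Q_p=p+h[-\frac12,\frac12]^d$ lies in $\Omega$. Choose $\phi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\phi\le1$, $\int\phi\ge1-1/(2d)$ and $|\phi^{(l)}|\le Cd^{\,l}$ for $l\le r$. Set
\[
\phi_p(x)=\prod_{i=1}^d\phi\Big(\frac{x_i-p_i}h\Big),\qquad f_y=\sum_{p\in I}y_p\phi_p\quad(y\in\R^I).
\]
We have $\int\phi_p\ge|Q_p|/2$. Since $h\sqrt d\le1/(8d^2)$, every grid cube that meets the set in \eqref{half} lies in $\{\chi=1\}$. Therefore
\begin{equation}\label{theta}
\vartheta:=\Big\langle\chi,\sum_p\phi_p\Big\rangle\ge\frac14 .
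\end{equation}

Write $Sf_y(x)=s(x)\cdot y$, where $s_p=S\phi_p$. Hardy's inequality in $\R^d$ with pole $p$ gives $\|v1_{Q_p}\|\le\frac{h\sqrt d}{d-2}\|\nabla v\|\le h\|\nabla v\|$ for $v\in H^1_0(\Omega)$. By \eqref{energy},
\[
|\langle S\phi_p,g\rangle|=|\langle\phi_p,Sg\rangle|\le h\|\phi_p\|\|g\|
\]
for every $g\in L^2(\Omega)$. Consequently
\begin{equation}\label{HS}
\avg|s(x)|^2dx\le h^2\sum_p\|\phi_p\|^2\le h^2 .
\end{equation}

\emph{Step 2: Gaussian data.} Let $y$ be the centered Gaussian vector whose covariance $\Gamma$ is given by
\begin{equation}\label{Gamma}
z^{T}\Gamma z=\E\Big|\sum_pz_pe^{i\lambda\xi\cdot p}\Big|^2+|z|^2,\qquad z\in\R^I.
\end{equation}
Each $y_p$ has variance $2$. Let $\bar y_p$ be the truncation of $y_p$ to $[-8/h,8/h]$. Then $\E|y_p-\bar y_p|^2\le(h/8)^2\,\E y_p^4\le h^2/4$, and so $\E\|Sf_y-Sf_{\bar y}\|^2\le h^2/4$. Moreover, $f_{\bar y}/M\in\mathcal F_r$ for $M=Ch^{-1}(d^2/h)^r$. If $C_1$ is large enough, then $M\eps\le h/2$.

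Take an algorithm with $N$ samples and error $\eps$, apply it to $f_{\bar y}/M$, and multiply its output by $M$. Each answer that it receives is determined by a single coordinate of $y$. We obtain a procedure that reads at most $N$ coordinates of $y$ for each $x$, and whose output $U$ satisfies
\begin{equation}\label{gausserr}
\E\|U-Sf_y\|^2\le h^2 .
\end{equation}

\emph{Step 3: reduction to a linear rule.} Fix $x$ and the seed. For $J\subset I$, write $\E[s(x)\cdot y\,|\,y_J]=b_J(x)\cdot y$, with $b_J(x)$ supported in $J$. The residual $(s(x)-b_J(x))\cdot y$ is centered and independent of $y_J$. The event that the procedure reads exactly the coordinates in $J$ is determined by $y_J$, and so is the output on that event. Summing over $J$, we find
\[
\E_y|U(x)-s(x)\cdot y|^2\ge\min_{|J|\le N}\,(s(x)-b_J(x))^T\,\Gamma\,(s(x)-b_J(x)).
\]
Let $b(x)=b_J(x)$ for the first minimizing $J$ in some fixed order. Then $b$ is measurable, $b(x)$ has at most $N$ nonzero entries, and \eqref{gausserr} gives
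\begin{equation}\label{lin}
\avg(s-b)^T\Gamma(s-b)\,dx\le h^2 .
\end{equation}

\emph{Step 4: a test functional.} For $z\in L^2(\Omega;\R^I)$, define
\[
\Lambda(z)=\avg\chi(x)\sum_pz_p(x)\,\E\big[We^{i\lambda\xi\cdot(p-x)}\big]\,dx .
\]
The first term of \eqref{Gamma}, together with \eqref{lin} and the Cauchy--Schwarz inequality, gives $|\Lambda(s-b)|\le h$. The second term of \eqref{Gamma}, together with \eqref{lin} and \eqref{HS}, gives
\[
|\Lambda(b)|\le\gamma\sqrt N\,\avg|b(x)|\,dx\le2h\gamma\sqrt N .
\]
On the other hand, the symmetry of $S$ and Lemma \ref{lem_local} yield
\begin{align*}
\Lambda(s)&=\E\Big[W\Big\langle\sum_pe^{i\lambda\xi\cdot p}\phi_p,\ S(\chi e^{-i\lambda\xi\cdot x})\Big\rangle\Big]\\
&=\lambda^{-2m}\,\E\Big[\frac W{a(\xi)}\Big\langle\sum_pe^{i\lambda\xi\cdot(p-x)}\phi_p,\ \chi\Big\rangle\Big]+O(d^{\,C}\lambda^{-2m-1}).
\end{align*}
On $Q_p$ we have $|e^{i\lambda\xi\cdot(p-x)}-1|\le\lambda h\sqrt d\,|\xi|$, and $\lambda h\le1/\lambda$. By \eqref{theta},
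\[
|\Lambda(s)|\ge\lambda^{-2m}\big(A/4-d^{\,C}/\lambda\big)\ge3h,
\]
provided that $C_2$ is large enough. Thus $3h\le h+2h\gamma\sqrt N$, which proves the lemma.
\end{proof}

\begin{remark}
The hypothesis of Lemma \ref{lem_sampling} has a meaning in terms of spectral Barron spaces. Suppose that $g(\xi)=\int e^{i\xi\cdot x}\mu(dx)$ satisfies $|g-1/a|\le A/2$ for $|\xi|\ge1$. Then $\mu$ has total variation at least $A/(2\gamma)$. So the obstruction is that every good approximation of $1/a$, as a function of the frequency, has a large spectral Barron norm.
\end{remark}

\subsection{Construction of the symbol}
The idea is to let one group of frequency variables, $w$, select a subspace for the remaining ones. The symbol measures the distance from that subspace. A fixed exponential $e^{i\xi\cdot x}$ hardly distinguishes the subspace from its orthogonal complement, for most $w$.

We use two standard concentration inequalities \cite{Ver}. If $w$ is uniform on the unit sphere of $\R^n$ and $F$ is $L$-Lipschitz, then
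\begin{equation}\label{levy}
\PP\big(|F(w)-\E F(w)|>\tau L\big)\le2e^{-cn\tau^2},\qquad\tau>0 .
\end{equation}
If $g\sim N(0,I_n/n)$ and $B$ is a symmetric matrix of norm at most $L$, then
\begin{equation}\label{bern}
\PP\big(|g^TBg-n^{-1}\operatorname{tr}B|>\tau L\big)\le2e^{-cn\tau^2},\qquad0<\tau\le1 .
\end{equation}

\begin{lemma}\label{lem_symbol}
There are $c_0,C_0>0$ with the following property. Let $d\ge C_0$ and $1+d^{-1/4}\le\kappa\le d^2$. Then there exist $a\in\A_m(\kappa)$ and a random pair $(\xi,\theta)$, with $|\xi|\ge1$ and $\E|\xi|\le2$, such that for every integer $j\ge1$,
\begin{align}
\sup_{x\in\R^d}\big|\E\big[\cos(j\theta)\,e^{i\xi\cdot x}\big]\big|&\le(C_0j/d)^{j/2},\label{small}\\
\E\big[\cos(j\theta)/a(\xi)\big]&\ge c_0d^{-1}\rho(\kappa)^{C_0j}-C_0e^{-c_0\sqrt d}.\label{large}
\end{align}
\end{lemma}

\begin{proof}
Put $K=\kappa-1$ and $n=\lfloor(d-1)/3\rfloor$.

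\emph{Step 1: the symbol.} We claim that there are orthogonal $n\times n$ matrices $O_1,\dots,O_n$ such that $G(w)=\sum_iw_iO_i$ satisfies
\begin{equation}\label{G}
\|G(w)\|_{\rm op}\le8|w|,\qquad w\in\R^n .
\end{equation}
Choose them independently from Haar measure. For unit vectors $y$ and $z$, the variable $y\cdot O_iz$ is distributed as a coordinate of a uniform point on the sphere, so $\E e^{\tau y\cdot O_iz}\le e^{\tau^2/(2n)}$. Hence $\PP(y\cdot G(w)z>4)\le e^{-8n}$ for unit $w,y,z$. The sphere has a $\frac16$-net with at most $13^n$ points, and the norm of a trilinear form is at most twice its maximum over triples from the net. Since $13^3<e^8$, the claim follows. We fix such matrices.

Write the first $3n+1$ coordinates of $\xi$ as $(\xi_0,w,v,v')\in\R\times\R^n\times\R^n\times\R^n$, and define
\begin{equation}\label{a}
q(\xi)=\xi_0v'-G(w)v,\qquad a(\xi)=|\xi|^{2m-4}\Big(|\xi|^4+\frac K{16}|q(\xi)|^2\Big).
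\end{equation}
By \eqref{G}, $|q(\xi)|\le4|\xi|^2$. Thus $a\in\A_m(\kappa)$.

\emph{Step 2: the random frequency.} Let $w$ be uniform on the unit sphere, let $g,g'\sim N(0,I_n/n)$, and let $\theta$ be uniform on $[0,\pi]$, all independent. Write $G=G(w)$ and $t=\sin^2(\theta/2)$. Set $\xi_0=1$, set any unused coordinates to zero, and put
\[
(v,v')=\sqrt{1-t}\,(g,\,Gg)+\sqrt t\,(-G^Tg',\,g').
\]
The two summands are orthogonal. With $P=|g|^2+|Gg|^2$ and $P'=|g'|^2+|G^Tg'|^2$, we obtain
\begin{equation}\label{affine}
|\xi|^2=2+(1-t)P+tP',\qquad q(\xi)=\sqrt t\,(I+GG^T)g' .
\end{equation}
Because the $O_i$ are orthogonal,
\begin{equation}\label{iso}
\E_wG=0,\qquad\E_wG^TG=\E_wGG^T=I .
\end{equation}
In particular $|\xi|\ge1$ and $\E|\xi|^2=4$.

\emph{Step 3: proof of \eqref{small}.} Let $y,y'$ be the components of $x$ that are paired with $v,v'$. Set
\[
R^2=|y|^2+|y'|^2,\qquad X=|y+G^Ty'|^2,\qquad X'=|y'-Gy|^2 .
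\]
The expectation of $e^{i\xi\cdot x}$ over $g,g'$ is a unimodular factor independent of $\theta$, multiplied by
\[
\varphi(t)=\exp\Big(-\frac{(1-t)X+tX'}{2n}\Big).
\]
For $l<j$, the function $t^l$ is a cosine polynomial in $\theta$ of degree $l$, so $\E_\theta[\cos(j\theta)t^l]=0$. If $R=0$, then $\varphi$ is constant and we are done. Let $R>0$. When $X,X'\ge R^2/2$, Taylor's formula and the inequality $z^je^{-z}\le j!$ for $z\ge0$ give
\[
\big|\E_\theta[\cos(j\theta)\varphi(t)]\big|\le\frac1{j!}\Big(\frac{|X-X'|}{2n}\Big)^je^{-R^2/(4n)}\le\Big(\frac{2|X-X'|}{R^2}\Big)^j .
\]
In every case the left-hand side is at most $1$.

By \eqref{iso}, $X$ and $X'$ both have mean $R^2$. By \eqref{G}, they are $CR^2$-Lipschitz functions of $w$ on the sphere. Hence \eqref{levy} gives
\[
\PP\big(\min\{X,X'\}<R^2/2\big)\le4e^{-cn},\qquad\E|X-X'|^j\le(Cj/n)^{j/2}R^{2j}.
\]
The left-hand side of \eqref{small} is therefore at most $4e^{-cn}+(Cj/n)^{j/2}$. Since $(Cj/n)^{j/2}\ge e^{-n/(2eC)}$ for all $j$, the first term is absorbed by enlarging $C$.

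\emph{Step 4: proof of \eqref{large}.} Let $c_*>0$ be a small constant, and let $\mathcal G$ be the event
\[
\tfrac12\le|g|^2,|g'|^2\le2,\qquad|P-P'|\le c_*\min\{K,1\}.
\]
Given $w$, the quadratic forms $P$ and $P'$ have the same mean $1+n^{-1}\operatorname{tr}G^TG$. Since $K\ge d^{-1/4}$, inequality \eqref{bern} gives $\PP(\mathcal G^c)\le Ce^{-c\sqrt d}$, where $c$ depends on $c_*$.

Fix $(w,g,g')\in\mathcal G$, and put
\[
\alpha=2+P,\qquad b=\frac{P'-P}\alpha,\qquad K_1=\frac{K\,|(I+GG^T)g'|^2}{16\alpha^2}.
\]
Then $2\le\alpha\le132$, and $K_1/K$ lies between two positive absolute constants. By \eqref{affine},
\[
a(\xi)=\alpha^m(1+bt)^{m-2}\big[(1+bt)^2+K_1t\big].
\]
For small $c_*$ we have $|b|\le K_1/4$. The bracket then factors as $(1+b_1t)(1+b_2t)$, where $b_1+b_2=K_1+2b\ge2|b|$ and $b_1b_2=b^2$. So $b_1$ and $b_2$ are real, and we may order them so that
\[
K_1/4\le b_1\le2K_1,\qquad0\le b_2\le|b| .
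\]

Let $\rho_1=\rho(1+b_1)$. Then $\rho_1\ge\frac16\min\{b_1,1\}$. By \eqref{arsinh} and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$, we also have $\rho_1\ge\rho(\kappa)^C$. The Poisson kernel gives
\[
\frac1{1+b_1t}=\frac1{\sqrt{1+b_1}}\sum_{l\in\mathbb Z}\rho_1^{|l|}e^{il\theta}.
\]
It remains to control the factor
\[
\psi=(1+b_2t)^{-1}(1+bt)^{2-m}=\sum_l\psi_le^{il\theta}.
\]
The norm $\|\psi\|_*=\sum_l|\psi_l|\rho_1^{-|l|}$ is submultiplicative, and $\|t\|_*\le1/\rho_1$. Hence $\|bt\|_*$ and $\|b_2t\|_*$ are at most $Cc_*$. By the Neumann series, we can fix $c_*$, depending only on $m$, so that $\|\psi-1\|_*\le\frac12$. Since $\rho_1^{|j-l|}\le\rho_1^{\,j-|l|}$, it follows that
\[
\E_\theta\frac{\cos(j\theta)}{a(\xi)}=\frac{\alpha^{-m}}{\sqrt{1+b_1}}\sum_l\psi_l\,\rho_1^{|j-l|}\ge\frac{\alpha^{-m}\rho_1^{\,j}}{2\sqrt{1+b_1}}\ge c\,d^{-1}\rho(\kappa)^{Cj}.
\]
Outside $\mathcal G$ the integrand is at least $-1$. This proves \eqref{large}.
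\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of Theorem \ref{thm1}]
Take $a$ and $(\xi,\theta)$ from Lemma \ref{lem_symbol}, and set
\[
c_1=\frac1{2C_0}\min\{1,c_0,1/C_1\},\qquad j=\lfloor c_1\bar k\rfloor,\qquad W=\cos(j\theta).
\]
For large $d$, the assumption $\kappa\ge1+d^{-1/4}$ implies
\begin{equation}\label{logrho}
\log(1/\rho(\kappa))\le\log d .
\end{equation}
Hence $\eps\le d^{-C}$ gives $k\ge C$. If $C$ is large, then $j\ge c_1\bar k/2\ge1$.

Next, $\rho(\kappa)^{C_0j}\ge\eps^{C_0c_1}\ge e^{-c_0\sqrt d/2}$. For large $d$, the right-hand side of \eqref{large} is therefore at least $A=d^{-2}\eps^{C_0c_1}$. If $C\ge6C_1$, then
\[
(A/d)^{C_1}\ge d^{-3C_1}\eps^{1/2}\ge\eps .
\]
Lemma \ref{lem_sampling} and \eqref{small} now give
\[
N(a,\Omega,\eps)\ge\Big(\frac d{C_0j}\Big)^j\ge\Big(\frac{2d}{\bar k}\Big)^{c_1\bar k/2}.\qedhere
\]
\end{proof}

\section{Upper bound estimation}\label{se4}

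In this section $m=2$, and the constants are absolute. We approximate $S$ in the $L^2$ operator norm by an operator whose $L^\infty$ operator norm is controlled, and then sample from its kernel.

\subsection{A preconditioner for the clamped condition}
On a convex domain in any dimension, the Hardy inequality \cite{MMP} and the Hardy--Rellich inequality \cite{Owen} state that
\begin{equation}\label{HR}
\|v/\delta\|\le2\|\nabla v\|\quad(v\in H^1_0(\Omega)),\qquad\|v/\delta^2\|\le\tfrac43\|\Delta v\|\quad(v\in H_0^2(\Omega)).
\end{equation}
Let $V=4\delta^{-2}$, and let $Rf\in H_0^1(\Omega)$ be the weak solution of $(-\Delta+V)v=f$. The operator $R$ is symmetric and $\|R\|_{2\to2}\le1$. By the weak maximum principle, it is positive and dominated by the Dirichlet Green operator, so it has a nonnegative integral kernel. Put
\[
Z=-\Delta R=I-VR .
\]

\begin{lemma}\label{lem_precond}
The operator $R$ is a bijection from $L^2(\Omega)$ onto $H_0^2(\Omega)$, and
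\[
\tfrac17\|f\|\le\|Zf\|\le3\|f\|.
\]
Moreover, $\|R\|_{\infty\to\infty}\le1$, $\|Z\|_{\infty\to\infty}\le3$ and $\|Z^*\|_{\infty\to\infty}\le2$.
\end{lemma}

\begin{proof}
The function $\delta$ is concave and $1$-Lipschitz in $\Omega$, so $\Delta(\delta^2)\le2$ in the sense of distributions. Hence $(-\Delta+V)(\delta^2/2)\ge1$, and comparison gives $R1\le\delta^2/2$. Thus $\|R\|_{\infty\to\infty}\le1$ and $\|VR\|_{\infty\to\infty}\le2$.

Let $0\le\varphi\le1$ have compact support in $\Omega$, and let $v=R(V\varphi)$. Testing the equation with $(v-1)_+$ gives $v\le1$. By symmetry and monotone convergence, $\|VR\|_{1\to1}\le1$. Interpolation gives $\|VR\|_{2\to2}\le\sqrt2$. This proves all the upper bounds.

Now let $f\in L^2(\Omega)$ and $v=Rf$. We have shown that $v/\delta^2$ and $\Delta v$ belong to $L^2(\Omega)$, and so $v\in H^2_{\rm loc}(\Omega)$. Choose $\zeta_l\in C_c^\infty(\Omega)$ with $0\le\zeta_l\le1$, with $\zeta_l=1$ on $\{\delta>1/l\}$, and with $|\nabla^i\zeta_l|\le C(d)\delta^{-i}$ for $i=1,2$. Multiplying $\Delta v$ by $\zeta_l^2\delta^{-2}v$ and integrating by parts bounds $\|\zeta_l\nabla v/\delta\|$ uniformly in $l$. Hence $\nabla v/\delta\in L^2(\Omega)$. By dominated convergence, $\Delta(\zeta_lv)\to\Delta v$ in $L^2(\Omega)$. Therefore $\zeta_lv$ is a Cauchy sequence in $H_0^2(\Omega)$, and $v\in H^2_0(\Omega)$.

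Conversely, let $v\in H_0^2(\Omega)$ and $f=-\Delta v+Vv$. By \eqref{HR}, $\|f\|\le(1+\frac{16}3)\|\Delta v\|$. Hence $v=Rf$ and $\|f\|\le7\|Zf\|$.
\end{proof}

\subsection{Truncation of the symbol}
The multiplier $a(\xi)/|\xi|^4$ is in general unbounded on $L^\infty$. We modify it at very low and very high frequencies. For $0<\eta\le1/4$, set
\[
\psi_\eta(z)=\int_{\eta z}^{z/\eta}\tau e^{-\tau}d\tau\in[0,1],\qquad a_\eta(\xi)=|\xi|^4+\psi_\eta(|\xi|^2)\big(a(\xi)-|\xi|^4\big).
\]
Then $|\xi|^4\le a_\eta\le a$. Let $S_\eta$ be the solution operator in $H_0^2(\Omega)$ for the form $\mathfrak a_\eta$ with symbol $a_\eta$.

\begin{lemma}\label{lem_trunc}
For $a\in\A_2(\kappa)$, we have $\|S-S_\eta\|_{2\to2}\le C\kappa d^2\eta^{1/4}$.
\end{lemma}

The proof is in Appendix \ref{app}.

Let $M$ be the Fourier multiplier on $\R^d$ with symbol $a_\eta(\xi)/|\xi|^4$. Then $I\le M\le\kappa I$ and
\[
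M-I=\big(a(D)-\Delta^2\big)\int_\eta^{1/\eta}te^{t\Delta}dt .
\]
The operator $a(D)-\Delta^2$ has at most $d^4$ terms, with coefficients bounded by $C\kappa$. Each fourth-order partial derivative of the heat kernel has $L^1$ norm at most $Ct^{-2}$. Hence $M-I$ is a convolution with an integrable kernel, and
\begin{equation}\label{M}
\|M-I\|_{\infty\to\infty}\le C\kappa d^4\log(1/\eta).
\end{equation}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}[Proof of Theorem \ref{thm2}]
Since $\eps\le1/d$, we can take $\eta=\eps^C$ so that $\|S-S_\eta\|_{2\to2}\le\eps/3$. Put $K=\kappa-1$ and
\[
T_0=Z^*Z,\qquad T_1=Z^*(M-I)Z,\qquad T=T_0+T_1,
\]
where functions are extended by zero and restricted to $\Omega$ as needed. Then $\mathfrak a_\eta(R\varphi,R\varphi')=\langle T\varphi,\varphi'\rangle$. Since $R$ maps onto $H^2_0(\Omega)$, it follows that
\[
S_\eta=RT^{-1}R .
\]
Lemma \ref{lem_precond}, \eqref{M} and the assumption $\eps\ge e^{-\sqrt d}$ give
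\begin{equation}\label{T}
\tfrac1{49}I\le T_0\le9I,\quad0\le T_1\le9KI,\quad\|T_0\|_{\infty\to\infty}\le6,\quad\|T_1\|_{\infty\to\infty}\le d^{\,C_3}.
\end{equation}
We construct a polynomial $\Pi$ in $T_0$ and $T_1$ such that
\begin{equation}\label{Pi}
\|\Pi-T^{-1}\|_{2\to2}\le\eps/3,\qquad\|\Pi\|_{\infty\to\infty}\le B:=\eps^{-C}d^{\,Ck}.
\end{equation}

\emph{Case 1: $K\ge900^{-2}$.} The spectrum of $T$ lies in $[1/49,9\kappa]$. The Chebyshev polynomial of degree $l$ for this interval, normalized to equal $1$ at the origin, has the form $r_l(z)=\prod_{i=1}^l(1-z/z_i)$ with $z_i\ge1/49$. On the interval it satisfies $|r_l|\le2e^{-2l/(21\sqrt\kappa)}$. Set
\[
\Pi=T^{-1}\big(I-r_l(T)\big)=\sum_{i=1}^lz_i^{-1}\prod_{i'<i}\big(I-T/z_{i'}\big).
\]
The first bound in \eqref{Pi} holds for some $l\le C\sqrt\kappa\log(1/\eps)$, and this is at most $Ck$ by \eqref{arsinh}. The product formula and \eqref{T} give $\|\Pi\|_{\infty\to\infty}\le d^{\,Cl}$.

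\emph{Case 2: $0<K<900^{-2}$.} For complex $z$, write
\[
\Pi(z)=\frac19\sum_{i=0}^l\Big(I-\frac{T_0+zT_1}9\Big)^i=\sum_{\nu=0}^lz^\nu\Pi_\nu .
\]
If $|z|\le1/(900K)$, then $I-(T_0+zT_1)/9$ has $L^2$ operator norm at most $1-\frac1{441}+\frac1{900}\le1-\frac1{900}$. This has two consequences. First, $\|\Pi(1)-T^{-1}\|_{2\to2}\le\eps/6$ for some $l\le C\log(1/\eps)$. Second, $\|\Pi(z)\|_{2\to2}\le100$ on this disc, so Cauchy's estimate gives
\[
\|\Pi_\nu\|_{2\to2}\le100\,(900K)^\nu\le100\,K^{\nu/2}.
\]
Let $\Pi=\sum_{\nu\le C_4k}\Pi_\nu$. Since $K\le\rho(\kappa)^{1/2}$, the omitted terms have total norm at most $200K^{C_4k/2}\le200\,\eps^{C_4/4}$. This is at most $\eps/6$ for a large absolute constant $C_4$.

On the circle $|z|=d^{-C_3}$, \eqref{T} gives $\|\Pi(z)\|_{\infty\to\infty}\le2^{l+1}$. By Cauchy's estimate, $\|\Pi_\nu\|_{\infty\to\infty}\le2^{l+1}d^{\,C_3\nu}$. Summing over $\nu\le C_4k$ proves \eqref{Pi}.

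\emph{Case 3: $K=0$.} Here $S_\eta=S$ and $T_1=0$. The operator $\Pi=\Pi(0)$ from Case 2 satisfies \eqref{Pi} with $k=0$. Neither Lemma \ref{lem_trunc} nor \eqref{M} is needed, so this holds for all $\eps\le1/4$.

In each case, $\widetilde S=R\Pi R$ satisfies $\|\widetilde S-S\|_{2\to2}\le2\eps/3$ and $\|\widetilde S\|_{\infty\to\infty}\le B$. It is a finite linear combination of products of integral operators with bounded row integrals. So it has a kernel $H(x,y)$, and
\[
B(x):=\int_\Omega|H(x,y)|\,dy\le B\quad\text{for almost every }x .
\]
Given $x$, draw independent points $Y_1,\dots,Y_N$ with density $|H(x,\cdot)|/B(x)$, and return
\[
U_f(x)=\frac{B(x)}N\sum_{i=1}^N\operatorname{sign}H(x,Y_i)\,f(Y_i).
\]
If $B(x)=0$, return $0$. For $|f|\le1$, this estimator has mean $\widetilde Sf(x)$ and variance at most $B^2/N$. The choice $N=\lceil9B^2/\eps^2\rceil$ completes the proof.
\end{proof}

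\subsection{Proof of Corollary \ref{cor}}
\begin{proof}[Proof of Corollary \ref{cor}]
(i) If $k\le\sqrt d$, then $2d/k\ge\sqrt d$, and Theorem \ref{thm1} gives the lower bound. By \eqref{logrho} we have $1/\eps\le d^{\,k}$, and Theorem \ref{thm2} gives the upper bound.

(ii) For $\kappa=d^2$ and $\eps=d^{-C}$, \eqref{arsinh} gives $k\ge d$. Apply Theorem \ref{thm1} with $\bar k=d$.

(iii) Suppose that $\kappa_d-1=O(d^{-q})$. For large $d$ we have $\log(1/\rho(\kappa_d))\ge\frac q2\log d$, so $d^{\,k}\le\eps^{-2/q}$. Theorem \ref{thm2} gives a polynomial bound for $\eps\le1/d$. Larger $\eps$ are covered by monotonicity.

If there is no such $q$, then along a subsequence $\kappa_d\ge1+d^{-q_d}$ with $0<q_d\to0$. Apply (i) with $\kappa=1+d^{-q_d}$ and $\eps=d^{-C}$. Then
\[
k=\frac{C\log d}{q_d\log d+O(1)}\to\infty,\qquad k=O(\log d).
\]
Thus $N^*(\kappa_d,\Omega_d,d^{-C})\ge d^{\,ck}$ exceeds every fixed power of $d$.
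\end{proof}

\section{Conclusion}
For clamped fourth-order equations with constant coefficients, in the setting and range of Corollary \ref{cor}, the worst-case number of samples is $d^{\Theta(k)}$, where $k$ is the Chebyshev iteration count. A polynomial bound holds for the biharmonic operator and fails in every fixed neighborhood of it. Consequently, a polynomial sampling guarantee for higher-order equations requires more than uniform ellipticity and a fixed number of bounded derivatives of the data. It needs further structure in the operator, or a stronger assumption on the data or the solution, such as the Barron bound in \cite{BGL}.

Two questions remain open. The matrices in \eqref{a} come from a probabilistic argument, and we do not have an explicit choice. Also, the lower bound holds for every order $2m\ge4$, whereas we have proved the matching upper bound only for order four.

\appendix
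\section{Proof of Lemma \ref{lem_trunc}}\label{app}

Let $\|f\|=1$ and $u=Sf$. We first show that the extension of $u$ by zero satisfies
\begin{equation}\label{transl}
\|\Delta u(\cdot+y)-\Delta u\|^2\le Cd^2|y|,\qquad y\in\R^d .
\end{equation}
For $|y|>d^{-2}$ this follows from \eqref{energy}. Let $0<|y|\le d^{-2}$ and $\tau=d|y|\le1/d$. Place the origin at the center of a ball of radius $1/d$ contained in $\Omega$. For $z\in\{0,y\}$, set
\[
u_z(x)=u\big((1+\tau)x+z\big).
\]
If $\omega=(1+\tau)x+z\in\Omega$, then $x$ is a convex combination of $\omega$ and $-z/\tau\in\overline\Omega$ with positive weights, so $x\in\Omega$. Hence $u_z\in H_0^2(\Omega)$.

By homogeneity and $d\ge4$,
\[
\mathfrak a(u_z,u_z)=(1+\tau)^{4-d}\mathfrak a(u,u)\le\mathfrak a(u,u).
\]
The equation for $u$ then gives
\[
\|\Delta(u_z-u)\|^2\le\mathfrak a(u_z-u,u_z-u)\le2\langle f,u-u_z\rangle\le2\|u-u_z\| .
\]
We have $|\tau x+z|\le2\tau\sqrt d$ for $x\in\Omega$. Integrating $\nabla u$ along the segment from $x$ to $x+\tau x+z$ yields $\|u-u_z\|\le2\tau\sqrt d\,\|\nabla u\|\le2\tau\sqrt d$. Therefore $\|\Delta(u_y-u_0)\|^2\le16\tau\sqrt d$. A change of variables gives
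\[
\|\Delta u(\cdot+y)-\Delta u\|^2=(1+\tau)^{d-4}\|\Delta(u_y-u_0)\|^2\le16e\,d^{3/2}|y|,
\]
which proves \eqref{transl}.

Average \eqref{transl} over $y\sim N(0,2\eta I)$. By Jensen's inequality,
\begin{equation}\label{heat}
\|(I-e^{\eta\Delta})\Delta u\|^2\le Cd^{5/2}\eta^{1/2}.
\end{equation}

Now let $v=S_\eta f-u\in H_0^2(\Omega)$. Then $\mathfrak a_\eta(v,v)=(\mathfrak a-\mathfrak a_\eta)(u,v)$, and
\[
0\le a(\xi)-a_\eta(\xi)\le\kappa\big(1-\psi_\eta(|\xi|^2)\big)|\xi|^4 .
\]
Plancherel's theorem gives
\[
\|v\|\le\|\Delta v\|\le\kappa\,\big\|\big(I-\psi_\eta(-\Delta)\big)\Delta u\big\| .
\]
Finally, for $z>0$,
\[
1-\psi_\eta(z)=\int_0^{\eta z}\sigma e^{-\sigma}d\sigma+\int_{z/\eta}^\infty\sigma e^{-\sigma}d\sigma\le\big(1-e^{-\eta z}\big)+\frac{2\eta}z .
\]
Together with \eqref{heat} and \eqref{energy}, this yields
\[
\|v\|\le\kappa\big(Cd^{5/4}\eta^{1/4}+2\eta\|u\|\big)\le C\kappa d^2\eta^{1/4},
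\]
and the lemma is proved.\qed

\end{document}
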